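\documentclass[aps,pra,11pt,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathscr M}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\B}{\mathsf B}
\newcommand{\T}{\mathsf T}
\newcommand{\id}{\operatorname{id}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Degradability Errors for Noisy Landau--Streater Channels\\ and the Sharp Dimension-Free Bound for General Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

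\begin{abstract}
The degradability error of a quantum channel measures how well the receiver can simulate the environment, and it controls a standard family of capacity bounds. We compute this error exactly in two settings. For the noisy Landau--Streater channel with any spin $j$ and any noise probability $p$, it equals the value of an explicit minimization over $2\times2$ matrices. If $j\ge3/2$ or $p\le1/2$, the minimization has one scalar variable, a shift of the noise parameter gives an optimal degrading map, and the error lies within $4p^3/\kappa^2$ of $4p^2/\kappa$, where $\kappa=j(j+1)$. We then determine the supremum of the error over all finite-dimensional channels at diamond distance $\eps$ from the identity. For $\eps<1$ it is the distance from an explicit point to an explicit ellipse, which is $2\eps^2+O(\eps^3)$. For $1\le\eps\le2$ it equals $\eps$. This determines the best constant $C^*$ in the universal bound $C^*\eps^2$, which Lee and Hsieh placed between $2$ and $6$ and left open. Its value satisfies $2.1699<C^*<2.1713$. For mixtures of the identity with arbitrary noise of weight $p<1/5$, we also prove two-sided commutator bounds that are uniform in the noise channel. As an application, we obtain the quantum capacity of the spin-$j$ family up to $O(j^{-2}\log j)$, uniformly over $0\le p\le1$.
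\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A channel is degradable if the receiver can reproduce the output of the environment. Its quantum capacity then has a single-letter formula \cite{DS}. Sutter, Scholz, Winter, and Renner made this property quantitative \cite{SSWR}. They bounded the capacity in terms of the smallest diamond-norm error $\eta(\N)$ with which the receiver can imitate the environment. The number $\eta(\N)$ is the value of a semidefinite program (SDP) whose size grows with the channel. In this paper we solve that program for a class of channels containing the noisy Landau--Streater (NLS) family, and we find its worst-case value at each distance from the identity.

Write $\eps=\|\N-\id\|_\diamond$. Leditzky, Leung, and Smith proved $\eta(\N)\le2\eps^{3/2}$ in general \cite{LLS}. For Pauli noise they reached second order by degrading with the complementary channel at a shifted noise parameter. Lo, Lee, and Hsieh applied such a shift to the NLS channel of spin $j$ \cite{LLH}. With $\kappa=j(j+1)$, their main theorem bounds its error by
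\begin{equation}\label{eq:LLH}
 \eta_j(p)\le\left(2+\frac8\kappa\right)p^2,\qquad 0\le p\le\frac18 .
\end{equation}
They also treated any noise channel whose Kraus operators share an eigenvalue under its adjoint.

The closest work is that of Lee and Hsieh \cite{LH}, who proved $\eta(\N)\le6\eps^2$ for every channel. For a fixed noise channel $\LL$ with Kraus operators $L_k$, they also showed that
\begin{equation}\label{eq:LH}
 \lim_{p\downarrow0}\frac{\eta\bigl((1-p)\id+p\LL\bigr)}{p^2}=2\|\Gamma\|,
 \qquad \Gamma=\sum_{k,l}[L_k,L_l]^\dagger[L_k,L_l].
\end{equation}
This gives $\eta_j(p)=4p^2/\kappa+o(p^2)$ at each fixed spin, with a remainder estimate that depends on the channel. They defined
\begin{equation}\label{eq:Cstar}
 C^*=\sup_{\N\ne\id}\frac{\eta(\N)}{\|\N-\id\|_\diamond^2},
\end{equation}
where the supremum runs over all finite dimensions. They proved $2\le C^*\le6$ and left the value open.

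We obtain four results.

\textit{(i) The exact NLS error.}
We determine $\eta_j(p)$ for every spin and every $p\in[0,1]$. If $j\ge3/2$ or $p\le1/2$, it is the minimum of an elementary function of one variable, a parameter shift is exactly optimal, and
\begin{equation}\label{eq:intro-NLS}
 \left|\eta_j(p)-\frac{4p^2}{\kappa}\right|\le\frac{4p^3}{\kappa^2}.
\end{equation}
For $p\le1/2$, the same function gives the exact error of the depolarizing, $SU(N)$ generator, and noisy Werner--Holevo channels.

\textit{(ii) The sharp bound for general channels.}
For each $\eps\in[0,2]$ we find the supremum $\eta_*(\eps)$ of $\eta(\N)$ over all finite-dimensional channels within distance $\eps$ of the identity. Hence $C^*$ is the maximum of the explicit function $\eta_*(\eps)/\eps^2$, and
\begin{equation}\label{eq:intro-C}
 2.1699<C^*<2.1713 .
\end{equation}
In particular, $C^*$ is larger than the best low-noise constant, which we show to be $2$.

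\textit{(iii) A uniform commutator estimate.}
For $p<1/5$ we replace the limit \eqref{eq:LH} by explicit upper and lower bounds. Their relative error is $O(\sqrt p)$ with an absolute constant.

\textit{(iv) Capacity at large spin.}
We determine the NLS quantum capacity up to $O(j^{-2}\log j)$ on the whole interval $0\le p\le1$.

Section~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:reduction} reduces general channels to mixtures with the identity. The exact formula is proved in Sec.~\ref{sec:exact}, applied to capacity in Sec.~\ref{sec:capacity}, and compared with earlier estimates in Sec.~\ref{sec:comparison}. Section~\ref{sec:general} treats general channels. The scalar calculations are in the appendices.

\section{Preliminaries and channel model}\label{sec:prelim}

\subsection{Norms, complementary channels, and the degrading SDP}

All spaces have finite dimension. We write $\|\cdot\|$ for the operator norm, $|X|^2=X^\dagger X$, and $\|\cdot\|_\diamond$ for the diamond norm without a factor $1/2$. A channel $\N:A\to B$ with Kraus operators $K_\mu$ has the complement $\N^c(X)=[\tr(K_\mu XK_\nu^\dagger)]_{\mu,\nu}$, with output $E$. Its degradability error is
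\begin{equation}
 \eta(\N)=\min_{\D}\|\N^c-\D\circ\N\|_\diamond ,
\end{equation}
where $\D:B\to E$ ranges over channels. The value is independent of the Kraus representation.

To a channel $\Phi$ with output $E$ we attach the block matrix $\B(\Phi)=[\Phi^\dagger(|\mu\rangle\langle\nu|)]_{\mu,\nu}$, which is the transpose of its Choi matrix. Maps act on block matrices entrywise. The matrices that arise from channels are exactly those $Y\succeq0$ with $\tr_EY=I$. Moreover,
\begin{equation}
 \B(\N^c)=[K_\mu^\dagger K_\nu]_{\mu,\nu},\qquad \B(\D\circ\N)=\N^\dagger(\B(\D)).
\end{equation}
For channels $\Phi_1,\Phi_2$, Watrous's SDP \cite{Watrous} states that $\frac12\|\Phi_1-\Phi_2\|_\diamond$ is the minimum of $\|\tr_EZ\|$ over $Z\succeq0$ with $Z\succeq\B(\Phi_1)-\B(\Phi_2)$. Therefore, as in Ref.~\cite{SSWR},
\begin{equation}\label{eq:SDP}
 \tfrac12\eta(\N)=\min\bigl\{\|\tr_EZ\| :\ Y,Z\succeq0,\ \tr_EY=I,\ \B(\N^c)\preceq\N^\dagger(Y)+Z\bigr\}.
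\end{equation}
For upper bounds it suffices to have $\tr_EY\preceq I$, because the deficit can be added to a diagonal block of $Y$.

A bold letter denotes a row of operators. Thus $\mathbf W=(W_0,W_1,\ldots)$ has $\mathbf W^\dagger\mathbf W=[W_\mu^\dagger W_\nu]_{\mu,\nu}$. Every unital completely positive map $\Psi$ obeys the Schwarz inequality \cite{Choi}
\begin{equation}\label{eq:Schwarz}
 \Psi(\mathbf W)^\dagger\Psi(\mathbf W)\preceq\Psi(\mathbf W^\dagger\mathbf W).
\end{equation}
We also use the column norm $\|(X_i)\|_\col=\|\sum_i|X_i|^2\|^{1/2}$. Such a map $\Psi$ does not increase it, and $\|(X_iY_j)_{i,j}\|_\col\le\|(X_i)\|_\col\|(Y_j)\|_\col$.

\subsection{Mixtures and the NLS family}

For a channel $\LL(X)=\sum_{k=1}^nL_kXL_k^\dagger$ on $A=\mathbb C^d$, put
\begin{equation}\label{eq:mixture}
 \N_p=(1-p)\id+p\LL,\qquad K_0=\sqrt{1-p}\,I,\quad K_k=\sqrt p\,L_k .
\end{equation}
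We always use this Kraus list for $\N_p^c$. The choice $\D=\N_p^c$ gives
\begin{equation}\label{eq:linear}
 \eta(\N_p)\le\|\N_p-\id\|_\diamond\le2p .
\end{equation}
If all $L_k$ are traceless, then $\|\N_p-\id\|_\diamond=2p$, since $\id\otimes\LL$ sends a maximally entangled state to an orthogonal state \cite{LLH}.

The NLS channel $\M_{j,p}$ is the mixture whose noise is the Landau--Streater channel \cite{LS}. Here $d=2j+1$ and $L_k=J_k/\sqrt\kappa$, where $J_1,J_2,J_3$ are the spin-$j$ generators and $j\in\{1/2,1,3/2,\ldots\}$. We set $\eta_j(p)=\eta(\M_{j,p})$. The identity $\sum_lJ_lJ_kJ_l=(\kappa-1)J_k$ shows that
\begin{equation}\label{eq:eigen}
 L_k=L_k^\dagger,\qquad \LL(L_k)=(1-\gamma)L_k\qquad(k=1,\ldots,n)
\end{equation}
holds with $\gamma=1/\kappa$. Condition \eqref{eq:eigen} is the Hermitian case of the eigenvalue criterion of Ref.~\cite{LLH}. It makes $\LL$ self-adjoint and unital, so $\LL$ contracts the operator norm and $0\le\gamma\le2$.

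\section{Reduction to mixtures with the identity}\label{sec:reduction}

Mixtures are the worst case at a given noise level. To state this, let
\begin{equation}
 F_{\rm e}(\N)=\min_\rho\sum_\mu|\tr(\rho K_\mu)|^2
\end{equation}
be the worst-case entanglement fidelity of a channel $\N:A\to A$. Testing the output against a purification of $\rho$ gives
\begin{equation}\label{eq:Fe}
 F_{\rm e}(\N)\ge1-\tfrac12\|\N-\id\|_\diamond .
\end{equation}

\begin{proposition}[Reduction]\label{prop:reduction}
(a) For any composable channels, $\eta(\N)\le\eta(\R\circ\N)$.

(b) If $\N:A\to A$ satisfies $F_{\rm e}(\N)\ge1-p$ with $0\le p\le1$, then there are channels $\R$ and $\LL$ with $\R\circ\N=(1-p)\id+p\LL$.
\end{proposition}

Part (a) appears in Refs.~\cite{LLS,LH}. In part (b), the choice of a large Kraus operator comes from Fung and Chau \cite{FC} and is also used in Ref.~\cite{LH}. We then invert that operator probabilistically, as in measurement reversal \cite{KU}.

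\begin{proof}
(a) The environment of $\R\circ\N$ is $E\otimes E'$, where $E'$ is the environment of $\R$, and $\tr_{E'}\circ(\R\circ\N)^c=\N^c$. If $\D'$ degrades $\R\circ\N$ with some error, then $\tr_{E'}\circ\D'\circ\R$ degrades $\N$ with at most that error.

(b) We may assume $p<1$. Let $v_*$ be the shortest vector in the compact convex set of vectors $v(\rho)=(\tr\rho K_\mu)_\mu$. Then $\|v_*\|\ge\sqrt{1-p}$, and convexity gives $\operatorname{Re}\langle v_*,v(\rho)\rangle\ge\|v_*\|^2$ for all $\rho$. Mix the Kraus operators unitarily so that the new $K_0$ is $\sum_\mu\overline{v_{*\mu}}K_\mu/\|v_*\|$. For every unit vector $x$,
\[
 \|K_0x\|\ge\operatorname{Re}\langle x,K_0x\rangle\ge\sqrt{1-p}.
\]
Hence $R_0=\sqrt{1-p}\,K_0^{-1}$ is a contraction. Let $\R$ have Kraus operators $R_0$ and $(I-R_0^\dagger R_0)^{1/2}$. One Kraus operator of $\R\circ\N$ is $\sqrt{1-p}\,I$, so the others form $p$ times a channel.
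\end{proof}

\section{The exact degradability error}\label{sec:exact}

Throughout this section we assume Eq.~\eqref{eq:eigen}.

\subsection{The adjoint action and a two-level problem}

Define isometries $V_0,V_1:A\to A\otimes E$ with orthogonal ranges by $V_0x=x\otimes|0\rangle$ and $V_1x=\sum_kL_kx\otimes|k\rangle$. For a $2\times2$ matrix $\omega$, put
\begin{equation}
 \iota(\omega)=\sum_{a,b\in\{0,1\}}\omega_{ab}V_aV_b^\dagger .
\end{equation}
The map $\iota$ preserves products and adjoints. With $\psi_s=(\sqrt{1-s},\sqrt s)^\T$, Hermiticity of the $L_k$ gives
\begin{equation}\label{eq:iota}
 \tr_E\iota(\omega)=(\tr\omega)I,\qquad \B(\N_s^c)=\iota(\psi_s\psi_s^\T).
\end{equation}

We now compute the action of $\LL$ on the range of $\iota$. It fixes $V_0V_0^\dagger$, and it multiplies $V_0V_1^\dagger$ and $V_1V_0^\dagger$ by $1-\gamma$. To treat the projection $P=V_1V_1^\dagger=[L_kL_l]_{k,l\ge1}$, introduce the Hermitian block matrix with the products reversed,
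\begin{equation}
 \Sigma=[L_lL_k]_{k,l\ge1}.
\end{equation}
Its blocks with an index $0$ are taken to be zero. The $(k,l)$ block of $\Sigma^2$ is $\sum_mL_mL_kL_lL_m$, so $\LL(P)=\Sigma^2$. Equation~\eqref{eq:eigen} says that $\Sigma V_1=(1-\gamma)V_1$. Thus $\Sigma$ commutes with $P$, and
\begin{equation}\label{eq:tau}
 \LL(P)=(1-\gamma)^2P+\Xi,\qquad \Xi=\Sigma^2(I-P)\succeq0,\qquad \tau:=\|\Xi\|\le1 .
\end{equation}
The last bound holds because $\LL(P)\preceq\LL(I)=I$. Altogether,
\begin{equation}\label{eq:intertwine}
 \N_p^\dagger(\iota(\omega))=\iota(\Lambda(\omega))+p\,\omega_{11}\Xi ,
\end{equation}
where, with $D=\diag(1,1-\gamma)$,
\begin{equation}\label{eq:Lambda}
 \Lambda(\omega)=(1-p)\omega+pD\omega D
 =\begin{pmatrix}\omega_{00}&\alpha\omega_{01}\\ \alpha\omega_{10}&\beta\omega_{11}\end{pmatrix},
 \qquad \alpha=1-\gamma p,\quad \beta=1-\gamma(2-\gamma)p .
\end{equation}

Up to the positive term containing $\Xi$, the channel therefore acts on a two-level system. This leads to the following scalar problems. Put $\mathsf e=\diag(0,1)$ and $\Delta(\omega)=\psi_p\psi_p^\T-\Lambda(\omega)$, and define
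\begin{align}
 \varphi_\gamma(p)&=2\min_{\omega\succeq0,\ \tr\omega=1}\lambda_{\max}\bigl(\Delta(\omega)\bigr),\label{eq:phi}\\
 \varphi_{\gamma,\tau}(p)&=2\min_{\omega\succeq0,\ \tr\omega\le1}\lambda_{\max}\bigl(\Delta(\omega)-p\tau(1-\tr\omega)\mathsf e\bigr).\label{eq:phitau}
\end{align}
Both are continuous in all parameters, and $\varphi_{\gamma,\tau}\le\varphi_\gamma$. Since $\Lambda(\mathsf e)=\beta\mathsf e$, replacing $\omega$ by $\omega+(1-\tr\omega)\mathsf e$ shows that
\begin{equation}\label{eq:collapse}
 \varphi_{\gamma,\tau}(p)=\varphi_\gamma(p)\qquad\text{if }p\tau\le\beta .
\end{equation}
The next lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}[The two-level value]\label{lem:scalar}
For $0\le\gamma\le2$ and $0\le p\le1$, one has $\varphi_\gamma(p)=\min_{0\le s\le1}e_\gamma(p,s)$, where
\begin{equation}\label{eq:e}
 e_\gamma(p,s)=(1-\beta)s+\sqrt{\bigl((1+\beta)s-2p\bigr)^2+4\Bigl(\sqrt{p(1-p)}-|\alpha|\sqrt{s(1-s)}\Bigr)^2}.
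\end{equation}
If $s$ is a minimizer, the minimum in Eq.~\eqref{eq:phi} is attained at $\omega=yy^\T$ with $y=(\sqrt{1-s},\pm\sqrt s)^\T$. The minus sign is taken when $\alpha<0$. Moreover,
\begin{equation}\label{eq:phi-bounds}
 |\varphi_\gamma(p)-4\gamma p^2|\le4\gamma^2p^3 .
\end{equation}
\end{lemma}

\begin{theorem}[Exact error under a common eigenvalue]\label{thm:exact}
Suppose that $\LL$ satisfies Eq.~\eqref{eq:eigen}. For $0\le p\le1$,
\begin{equation}\label{eq:sandwich}
 \varphi_{\gamma,\tau}(p)\le\eta(\N_p)\le\varphi_\gamma(p).
\end{equation}
If $p\tau\le\beta$, and in particular if $p\le1/2$, then
\begin{equation}\label{eq:exact}
 \eta(\N_p)=\min_{0\le s\le1}e_\gamma(p,s).
\end{equation}
In that case an optimal degrading map is $\N_s^c$ at a minimizing $s$, followed by a sign flip of $|0\rangle$ if $\alpha<0$.
\end{theorem}

\begin{theorem}[Exact NLS error]\label{thm:NLS}
Let $\gamma=1/\kappa$. Let $\tau_j=1/j^2$ for $j\ge1$, and let $\tau_{1/2}=4/9$. For every spin $j$ and every $0\le p\le1$,
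\begin{equation}\label{eq:NLS-all}
 \eta_j(p)=\varphi_{\gamma,\tau_j}(p)\le\frac{4p^2}\kappa+\frac{4p^3}{\kappa^2}.
\end{equation}
Suppose in addition that $j\ge3/2$, or that $j=1$ and $p\le4/7$, or that $j=1/2$ and $p\le3/4$. Then the degrading map of Theorem~\ref{thm:exact} is optimal, and
\begin{equation}\label{eq:NLS-scalar}
 \eta_j(p)=\min_{0\le s\le1}e_\gamma(p,s)\ge\frac{4p^2}\kappa-\frac{4p^3}{\kappa^2}.
\end{equation}
\end{theorem}

\subsection{Embedding and compressing the SDP}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, let $\omega$ be a $2\times2$ density matrix. The matrix $\Delta(\omega)$ has nonnegative trace. It has at most one positive eigenvalue, because $\Delta(\omega)\preceq\psi_p\psi_p^\T$. Its positive part therefore satisfies $\tr\Delta(\omega)_+=\lambda_{\max}(\Delta(\omega))$. Take $Y=\iota(\omega)$ and $Z=\iota(\Delta(\omega)_+)$. By Eqs.~\eqref{eq:iota} and \eqref{eq:intertwine},
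\[
 \N_p^\dagger(Y)+Z\succeq\iota\bigl(\Lambda(\omega)+\Delta(\omega)\bigr)=\B(\N_p^c).
\]
The pair is feasible in Eq.~\eqref{eq:SDP}, with value $\lambda_{\max}(\Delta(\omega))$. Hence $\eta(\N_p)\le\varphi_\gamma(p)$. For the minimizer of Lemma~\ref{lem:scalar}, $Y$ is the block matrix of the degrading map in the statement.

For the lower bound, let $(Y,Z)$ be any feasible pair and put $t=\|\tr_EZ\|$. Define a positive map $\chi$ from block matrices to $2\times2$ matrices by
\[
 \tr[\chi(X)\sigma]=\frac1d\tr[X\iota(\sigma)]\qquad\text{for all }\sigma .
\]
Then $\chi\circ\iota$ is the identity. Since $\N_p$ and $\Lambda$ are self-adjoint, Eq.~\eqref{eq:intertwine} gives
\[
 \chi(\N_p^\dagger(Y))=\Lambda(\omega)+\frac pd\tr(Y\Xi)\,\mathsf e,\qquad \omega:=\chi(Y)\succeq0 .
\]
The operator $\iota(I)=V_0V_0^\dagger+P$ is a projection, and $\Xi\preceq\tau(I-\iota(I))$. As $\tr Y=d$, it follows that $\tr\omega\le1$ and $\tr(Y\Xi)/d\le\tau(1-\tr\omega)$. Also $\tr\chi(Z)\le\tr Z/d\le t$, so $\chi(Z)\preceq tI$. Applying $\chi$ to the constraint in Eq.~\eqref{eq:SDP} now yields
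\[
 \psi_p\psi_p^\T\preceq\Lambda(\omega)+p\tau(1-\tr\omega)\mathsf e+tI .
\]
Thus $2t\ge\varphi_{\gamma,\tau}(p)$, which proves Eq.~\eqref{eq:sandwich}. Equation~\eqref{eq:exact} follows from Eq.~\eqref{eq:collapse} and Lemma~\ref{lem:scalar}. For $p\le1/2$ its hypothesis holds because $p\tau\le p\le1-p\le\beta$.
\end{proof}

No group symmetry enters this proof. The other families studied in Ref.~\cite{LLH} all have Hermitian Kraus representations, so Eq.~\eqref{eq:exact} gives their exact errors for $p\le1/2$. The values of $\gamma$ found there are $d^2/(d^2-1)$ for depolarizing noise and $(d-2)/(d-1)$ for Werner--Holevo noise. For the generators of an irreducible $SU(N)$ representation, $\gamma=C_A/(2C_R)$ in terms of the adjoint and representation Casimirs.

\subsection{The spin spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:NLS}]
Let $(S_c)_{kl}=-i\varepsilon_{ckl}$ be the spin-one generators on the span of $|1\rangle,|2\rangle,|3\rangle$. The commutation relations give
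\[
 \Sigma=P+\frac1\kappa\sum_cJ_c\otimes S_c .
\]
The sum $\sum_cJ_c\otimes S_c$ has eigenvalues $j$, $-1$, and $-(j+1)$ on the subspaces of total spin $j+1$, $j$, and $j-1$. The last subspace is absent for $j=1/2$. Since $\Sigma V_1=(1-1/\kappa)V_1$ and $P$ has rank $d$, the projection $P$ is the one onto total spin $j$. On the other two subspaces, $\Sigma$ equals $1/(j+1)$ and $-1/j$. Hence $\tau=\tau_j$.

For $j\ge3/2$ we have $p\tau\le4/9<(11/15)^2\le(1-\gamma)^2\le\beta$. For $j=1$ and $j=1/2$, the condition $p\tau\le\beta$ reads $p\le4/7$ and $p\le3/4$. Theorem~\ref{thm:exact} and Lemma~\ref{lem:scalar} now give Eq.~\eqref{eq:NLS-scalar} and the inequality in Eq.~\eqref{eq:NLS-all}.

It remains to prove $\eta_j(p)\le\varphi_{\gamma,\tau}(p)$ for all $p$. Let $\Pi$ project onto the total-spin subspace on which $\Xi=\tau$, and put $R=d\,\Pi/\tr\Pi$. Schur's lemma gives $\tr_ER=I$. The channel $\LL$ is rotationally covariant, so $\LL(R)$ is a positive invariant operator on the multiplicity-free space $j\otimes1$. It is therefore a nonnegative combination of the total-spin projections. The coefficient of $P$ is
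\[
 \frac1d\tr[P\LL(R)]=\frac1d\tr[\Sigma^2R]=\tau .
\]
For $\omega\succeq0$ with $\tr\omega\le1$, the matrix $Y=\iota(\omega)+(1-\tr\omega)R$ thus satisfies $\tr_EY=I$ and
\[
 \N_p^\dagger(Y)\succeq\iota\bigl(\Lambda(\omega)+p\tau(1-\tr\omega)\mathsf e\bigr).
\]
The matrix $\Delta'=\Delta(\omega)-p\tau(1-\tr\omega)\mathsf e$ again has nonnegative trace and at most one positive eigenvalue. Taking $Z=\iota(\Delta'_+)$ gives a feasible pair of value $\lambda_{\max}(\Delta')$.
\end{proof}

\section{Capacity consequences}\label{sec:capacity}

At fixed $p$, the bound \eqref{eq:LLH} tends to $2p^2$ as $j\to\infty$, whereas the bound \eqref{eq:NLS-all} tends to zero. The capacity argument of Ref.~\cite{LLH} therefore becomes asymptotically exact at every noise level. Let $h_2$ be the binary entropy, and put
\begin{equation}
 q_j(x)=\log_2(2j+1)-h_2(x)-x\log_23,\qquad
 G(\delta)=2\delta+\Bigl(1+\frac\delta2\Bigr)h_2\Bigl(\frac{\delta}{2+\delta}\Bigr).
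\end{equation}
We use two known facts for $0\le\delta\le2$ and a four-dimensional environment. First, if $\|\N^c-\D\circ\N\|_\diamond\le\delta$, then Theorem~3.4(ii) in the arXiv version of Ref.~\cite{SSWR} bounds the quantum capacity by
\begin{equation}\label{eq:Sutter}
 Q(\N)\le\max_\rho\bigl\{S(\N(\rho))-S(\D\circ\N(\rho))\bigr\}+G(\delta).
\end{equation}
Second, two four-dimensional states with $\|\rho-\sigma\|_1\le\delta$ satisfy $|S(\rho)-S(\sigma)|\le G(\delta)$ \cite{Winter}.

\begin{corollary}[Capacity at large spin]\label{cor:capacity}
For every spin $j$ and every $0\le p\le1$,
\begin{equation}
 0\le Q(\M_{j,p})-q_j(p)\le2G\bigl(\varphi_{1/\kappa}(p)\bigr).
\end{equation}
In particular, $Q(\M_{j,p})=q_j(p)+O(j^{-2}\log j)$ as $j\to\infty$, uniformly in $p$.
\end{corollary}

\begin{proof}
The input $I/d$ has output $I/d$ and environment state $\diag(1-p,p/3,p/3,p/3)$. Its coherent information is $q_j(p)$, which gives the lower bound.

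Let $\D$ be the shifted map from the proof of Theorem~\ref{thm:exact}. Its error is at most $\delta=\varphi_{1/\kappa}(p)$ for every $p$. We evaluate the maximum in Eq.~\eqref{eq:Sutter} as in Ref.~\cite{LLH}. The objective is a conditional entropy of the dilation of $\D$, so it is concave in $\rho$. It is rotation invariant because both maps are covariant. Averaging over rotations shows that $I/d$ is a maximizer, with value $q_j(s)$. The difference $q_j(s)-q_j(p)$ is the entropy difference between the true and simulated environment states at $I/d$, so it is at most $G(\delta)$. Finally, $\delta=O(j^{-2})$ uniformly in $p$ by Eq.~\eqref{eq:phi-bounds}.
\end{proof}

The quantum capacity is known to be exactly single-letter near the identity \cite{Bhalerao,MF}. The neighborhoods obtained in those works shrink as the dimension grows, so they do not cover the regime of fixed $p>0$ and large $j$.

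\section{Comparison with earlier degrading maps}\label{sec:comparison}

Keep $Y=\iota(\psi_s\psi_s^\T)$ fixed in both halves of the proof of Theorem~\ref{thm:exact}. This shows that, when $\alpha\ge0$, the degrading map $\N_s^c$ has error exactly $e_\gamma(p,s)$ for every $s$. Equation~\eqref{eq:e} therefore also evaluates the construction of Ref.~\cite{LLH}, which uses $s=p+2\gamma p^2$.

As an illustration, take $j=5/2$ and $p=0.1$, the largest spin and noise on the numerical grid of that paper. Rounded evaluation of Eq.~\eqref{eq:e} gives
\[
 e_\gamma(p,p+2\gamma p^2)\approx4.729\times10^{-3},\qquad \eta_j(p)\approx4.615\times10^{-3}.
\]
The excess is just under $2.48\%$, in agreement with the ceiling reported there from floating-point SDP solutions. At this point, Eq.~\eqref{eq:LLH} gives the upper bound $2.9\times10^{-2}$, and Eq.~\eqref{eq:NLS-all} gives $4.624\times10^{-3}$. No proof relies on these rounded values.

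\section{The sharp bound for general channels}\label{sec:general}

We now drop Eq.~\eqref{eq:eigen}. For $0\le\eps\le1$, put $m=1-\eps$ and
\begin{equation}\label{eq:etastar}
 \eta_*(\eps)=\min_{0\le\xi\le\pi}\sqrt{(m-\cos\xi)^2+\bigl(\sqrt{1-m^2}-m\sin\xi\bigr)^2}.
\end{equation}
This is the distance from the point $(m,\sqrt{1-m^2})$ to the ellipse with semiaxes $1$ and $m$. For $1\le\eps\le2$, put $\eta_*(\eps)=\eps$. The two definitions agree at $\eps=1$. Substituting $\cos\xi=1-2s$ in Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:etastar-phi}
 \eta_*(\eps)=\varphi_2(\eps/2),\qquad |\eta_*(\eps)-2\eps^2|\le2\eps^3\qquad(0\le\eps\le1).
\end{equation}
The next theorem shows that on this range no channel is worse than the two-level problem at $\gamma=2$.

\begin{theorem}[Sharp universal bound]\label{thm:universal}
(a) Let $\N:A\to B$ be a channel and let $0\le p\le1$. If some channel $\R:B\to A$ satisfies $F_{\rm e}(\R\circ\N)\ge1-p$, then $\eta(\N)\le\eta_*(2p)$.

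(b) For every $0\le\eps\le2$,
\begin{equation}\label{eq:universal}
 \sup\{\eta(\N):\|\N-\id\|_\diamond\le\eps\}=\eta_*(\eps),
\end{equation}
where the supremum runs over all finite dimensions. It is approached by multiqubit Pauli channels at distance exactly $\eps$ from the identity.

(c) The constant in Eq.~\eqref{eq:Cstar} is $C^*=\max_{0<\eps\le1}\eta_*(\eps)/\eps^2$, and
\begin{equation}\label{eq:enclosure}
 2.1699<C^*\le\sqrt{33/7}<2.1713 .
\end{equation}
\end{theorem}

\subsection{A degrading map for arbitrary noise}

The construction solves the two-level problem at $\gamma=2$ and writes its optimality condition as a linear relation between vectors. A resolvent of $\LL^\dagger$ then turns this into a relation between rows of Kraus operators.

\begin{proof}[Proof of Theorem~\ref{thm:universal}(a)]
By Proposition~\ref{prop:reduction}, it suffices to treat the mixture $\N_p$ with an arbitrary channel $\LL$. Equation~\eqref{eq:linear} covers $p=0$ and $p\ge1/2$. Assume $0<p<1/2$, and put $m=1-2p$ and $t=\eta_*(2p)/2$.

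\emph{The scalar relation.}
The point $(m,\sqrt{1-m^2})$ lies outside the ellipse $z^2+x^2/m^2=1$, so $t>0$. If $(z,x)$ is the nearest point of the ellipse, the displacement from it is a positive multiple of the outward normal:
\[
 (m,\sqrt{1-m^2})-(z,x)=\theta\,(z,x/m^2),\qquad\theta>0 .
\]
Hence $z,x>0$, and the displacement also has positive coordinates. We can thus write the nearest point as $(\cos\xi,m\sin\xi)$ and the displacement as $2t(\cos\zeta,\sin\zeta)$, with $\xi,\zeta\in(0,\pi/2)$. Put
\[
 y=(y_0,y_1)^\T=\bigl(\cos\tfrac\xi2,\sin\tfrac\xi2\bigr)^\T,\qquad
 u=(u_0,u_1)^\T=\bigl(\cos\tfrac\zeta2,\sin\tfrac\zeta2\bigr)^\T,
\]
and let $D=\diag(1,-1)$. Comparing Bloch vectors gives
\[
 \psi_p\psi_p^\T-(1-p)yy^\T-pDyy^\T D
 =t\begin{pmatrix}\cos\zeta&\sin\zeta\\ \sin\zeta&-\cos\zeta\end{pmatrix}.
\]
The right side maps $u$ to $tu$. Apply both sides to $u$ and divide by $h=\psi_p^\T u>0$. The result is
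\begin{equation}\label{eq:relation}
 \psi_p=ay+bDy+cu,\qquad
 a=\frac{1-p}h\cos\frac{\xi-\zeta}2,\quad
 b=\frac ph\cos\frac{\xi+\zeta}2,\quad c=\frac th .
\end{equation}
The ranges of $p$, $\xi$, and $\zeta$ give $0<b<a$. Taking the inner product of Eq.~\eqref{eq:relation} with $u/h$ gives
\begin{equation}\label{eq:weights}
 \frac{a^2}{1-p}+\frac{b^2}p+\frac{c^2}t=1 .
\end{equation}

\emph{The operator relation.}
Put $r=b/a\in(0,1)$ and define
\begin{equation}\label{eq:W}
 W_0=y_0I,\qquad W_k=y_1(1-r)\sum_{i=0}^\infty(-r)^i(\LL^\dagger)^i(L_k).
\end{equation}
Each column $((\LL^\dagger)^i(L_k))_k$ has norm at most one, and $(1-r)\sum_ir^i=1$. Hence $\|(W_k)_{k\ge1}\|_\col\le y_1$, and so $\sum_\mu W_\mu^\dagger W_\mu\preceq I$. By construction,
\[
 aW_0+b\LL^\dagger(W_0)=(a+b)y_0I,\qquad aW_k+b\LL^\dagger(W_k)=(a-b)y_1L_k .
\]
Let $\mathbf K$ be the row of Kraus operators in Eq.~\eqref{eq:mixture}, and let $\mathbf U=(u_0I,u_1L_1,\ldots,u_1L_n)$. The two components of Eq.~\eqref{eq:relation} now give
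\[
 \mathbf K=a\mathbf W+b\LL^\dagger(\mathbf W)+c\mathbf U .
\]
Apply the Cauchy--Schwarz inequality with the weights \eqref{eq:weights}, and then Eq.~\eqref{eq:Schwarz}:
\begin{align*}
 \mathbf K^\dagger\mathbf K
 &\preceq(1-p)\mathbf W^\dagger\mathbf W+p\,\LL^\dagger(\mathbf W)^\dagger\LL^\dagger(\mathbf W)+t\,\mathbf U^\dagger\mathbf U\\
 &\preceq\N_p^\dagger(\mathbf W^\dagger\mathbf W)+t\,\mathbf U^\dagger\mathbf U .
\end{align*}
Take $Y=\mathbf W^\dagger\mathbf W$ and $Z=t\,\mathbf U^\dagger\mathbf U$ in Eq.~\eqref{eq:SDP}. Since $\tr_EY\preceq I$ and $\tr_EZ=tI$, we obtain $\eta(\N_p)\le2t$.
\end{proof}

\subsection{Pauli channels approaching the bound}

Lee and Hsieh used mutually anticommuting unitaries to prove $C^*\ge2$ in the limit $p\downarrow0$ \cite{LH}. Theorem~\ref{thm:exact} evaluates such examples at finite $p$. To reach $\eps>1$ as well, we let a graph prescribe which pairs anticommute.

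\begin{proof}[Proof of Theorem~\ref{thm:universal}(b) and (c)]
The upper bound in (b) follows from part (a) and Eq.~\eqref{eq:Fe}.

For the lower bound, take a $k$-regular graph on $\{1,\ldots,n\}$ with adjacency matrix $\mathsf A$. On $n$ qubits, define the Pauli strings
\[
 g_v=\sigma_x^{(v)}\prod_{w<v,\ w\sim v}\sigma_z^{(w)} .
\]
They are traceless Hermitian unitaries. Two of them anticommute if the vertices are adjacent, and they commute otherwise. The operators $L_v=g_v/\sqrt n$ therefore satisfy Eq.~\eqref{eq:eigen} with $\gamma=2k/n$, and $\|\N_p-\id\|_\diamond=2p$. Let $\mathsf J$ be the all-ones matrix. Conjugation by $\diag(g_1,\ldots,g_n)$ sends $P$ to $I\otimes\mathsf J/n$ and $\Sigma$ to $I\otimes(\mathsf J-2\mathsf A)/n$. Hence $\tau=(2\lambda/n)^2$, where $\lambda$ is the norm of $\mathsf A$ on the vectors orthogonal to the all-ones vector.

We use the standard graphs of Latin-square type. Fix $\gamma_0\in[1,2]$ and a prime $q$. Choose $l=\lfloor\gamma_0q/2\rfloor$ of the $q+1$ lines through the origin of $\mathbb F_q^2$. Join two distinct points of $\mathbb F_q^2$ when their difference lies on a chosen line. Then $n=q^2$ and $k=l(q-1)$. The additive characters are eigenvectors of $\mathsf A$. A nontrivial character is trivial on exactly one line through the origin, so its eigenvalue is $q-l$ or $-l$. Thus $\tau\le4/q^2$.

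As $q\to\infty$, we have $\gamma\to\gamma_0$ and $\tau\to0$. Equations~\eqref{eq:sandwich} and \eqref{eq:collapse}, together with continuity, give
\[
 \eta(\N_p)\longrightarrow\varphi_{\gamma_0}(p).
\]
Put $p=\eps/2$. For $p\le1/2$, choose $\gamma_0=2$ and use Eq.~\eqref{eq:etastar-phi}. For $p\ge1/2$, choose $\gamma_0=1/p$. Then $\alpha=0$ and $\beta=(1-p)/p$, so $\Lambda(\psi_p\psi_p^\T)=(1-p)I$. Every density matrix $\omega$ then satisfies $\psi_p^\T\Delta(\omega)\psi_p=p$, and so $\varphi_{\gamma_0}(p)\ge2p=\eps$. This proves (b).

By (b), $C^*=\sup_{0<\eps\le2}\eta_*(\eps)/\eps^2$. This ratio is continuous, tends to $2$ as $\eps\downarrow0$, and is at most $1$ for $\eps\ge1$. Appendix~\ref{app:constant} shows that it never exceeds $\sqrt{33/7}$ and that it exceeds $2.1699$ at $\eps=0.15$. The supremum is therefore attained in $(0,1]$, and (c) follows.
\end{proof}

\subsection{A uniform commutator estimate}

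Theorem~\ref{thm:universal} concerns the worst noise channel. For an individual channel $\LL$, the operator $\Gamma$ in Eq.~\eqref{eq:LH} determines the error at small $p$ up to a factor that depends only on $p$.

\begin{theorem}[Two-sided commutator bound]\label{thm:commutator}
For every channel $\LL$ and every $0\le p<1/5$,
\begin{equation}\label{eq:commutator}
 \frac{1-5p}{(1+2\sqrt p)^2}\;2p^2\|\Gamma\|\ \le\ \eta(\N_p)\ \le\ \frac{2p^2\|\Gamma\|}{(1-2p)^3}.
\end{equation}
The upper bound holds for all $0\le p<1/2$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
As in Ref.~\cite{LH}, we use the Neumann series for the inverse of $\N_p^\dagger=\id+p(\LL^\dagger-\id)$. The inverse increases column norms by a factor of at most $1/(1-2p)$. Put $T_k=(\N_p^\dagger)^{-1}(L_k)$. Since $\LL^\dagger(L_k)-L_k=\sum_lL_l^\dagger[L_k,L_l]$ and the row $(L_l^\dagger)_l$ is a contraction,
\[
 \|(T_k-L_k)\|_\col\le\frac{p}{1-2p}\|(\LL^\dagger(L_k)-L_k)\|_\col\le\frac{p\,\|\Gamma\|^{1/2}}{1-2p}.
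\]
It follows that
\begin{equation}\label{eq:Tcomm}
 \|([T_k,L_l])_{k,l}\|_\col\le\|\Gamma\|^{1/2}+2\|(T_k-L_k)\|_\col\le\frac{\|\Gamma\|^{1/2}}{1-2p}.
\end{equation}
For any operator $T$, expanding $\sum_\mu|[T,K_\mu]|^2$ gives
\begin{equation}\label{eq:variance}
 p\sum_l|[T,L_l]|^2=\N_p^\dagger(|T|^2)-|\N_p^\dagger(T)|^2+|T-\N_p^\dagger(T)|^2 .
\end{equation}
Let $\mathbf W=(\sqrt{1-p}\,I,\sqrt p\,T_1,\ldots,\sqrt p\,T_n)$ and $H=\sum_\mu|W_\mu|^2-I$. Equations~\eqref{eq:Schwarz} and \eqref{eq:variance} give
\[
 0\preceq\N_p^\dagger(H)=p\sum_k\bigl(\N_p^\dagger(|T_k|^2)-|L_k|^2\bigr)\preceq p^2\sum_{k,l}|[T_k,L_l]|^2 .
\]
By Eq.~\eqref{eq:Tcomm}, $\|H\|\le\delta:=p^2\|\Gamma\|/(1-2p)^3$. Since $\N_p^\dagger(\mathbf W)=\mathbf K$, Eq.~\eqref{eq:Schwarz} also gives $\mathbf K^\dagger\mathbf K\preceq\N_p^\dagger(\mathbf W^\dagger\mathbf W)$. We may therefore take $Y=\mathbf W^\dagger\mathbf W/(1+\delta)$ and $Z=\delta\,\mathbf K^\dagger\mathbf K/(1+\delta)$ in Eq.~\eqref{eq:SDP}. This proves $\eta(\N_p)\le2\delta$.

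\emph{Lower bound.}
Let $(Y,Z)$ be optimal in Eq.~\eqref{eq:SDP}. Its value $t=\eta(\N_p)/2$ is at most $p$ by Eq.~\eqref{eq:linear}. Factor $Y=[W_\mu^\dagger W_\nu]$ and $Z=[Z_\mu^\dagger Z_\nu]$, where $W_\mu$ and $Z_\mu$ now map $A$ into auxiliary spaces. Douglas's lemma \cite{Douglas} states that $X^\dagger X\preceq X'^\dagger X'$ implies $X=CX'$ for a contraction $C$. Applied to the SDP constraint, it provides operators $C_\nu$ and $C'$ with
\[
 K_\mu=\sum_\nu C_\nu^\dagger W_\mu K_\nu+C'^\dagger Z_\mu,\qquad \sum_\nu|C_\nu|^2+|C'|^2\preceq I .
\]
Put $\Theta_{\mu\nu}=W_\mu K_\nu-C_\nu K_\mu$. Expanding the squares and using these relations gives
\[
 \sum_{\mu,\nu}|\Theta_{\mu\nu}|^2+\sum_\mu|Z_\mu-C'K_\mu|^2\preceq(I+\tr_EZ)-2I+I\preceq tI .
\]
Every subfamily of the $\Theta_{\mu\nu}$ thus has column norm at most $\sqrt t$.

Write $K_0=k_0I$ with $k_0=\sqrt{1-p}$. For $k,l\ge1$, direct substitution gives
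\[
 W_0[K_k,K_l]=k_0\Theta_{kl}-\Theta_{k0}K_l-\Theta_{0l}K_k+k_0^{-1}\Theta_{00}K_kK_l .
\]
Since $\|(K_k)_{k\ge1}\|_\col=\sqrt p$, the right side has column norm at most
\[
 \sqrt t\,\bigl(k_0+2\sqrt p+p/k_0\bigr)\le\sqrt t\,(1+2\sqrt p)/k_0 .
\]
To bound $W_0$ from below, note that $k_0W_k=\Theta_{k0}+C_0K_k$. Hence $\|(W_k)_{k\ge1}\|_\col\le(\sqrt t+\sqrt p)/k_0\le2\sqrt p/k_0$. As $\sum_\mu|W_\mu|^2=I$, we get $|W_0|^2\succeq(1-5p)k_0^{-2}I$. Combining the two estimates gives $(1-5p)p^2\|\Gamma\|\le t(1+2\sqrt p)^2$.
\end{proof}

The dimensions of the Pauli examples above grow without bound. The leading constant $2$ is already reached by a qutrit.

\begin{corollary}[Fixed dimension]\label{cor:qutrit}
For each $d\ge3$, the largest error of a channel on $\mathbb C^d$ within distance $\eps$ of the identity is $(2+o(1))\eps^2$ as $\eps\downarrow0$.
\end{corollary}

\begin{proof}
The upper bound follows from Eqs.~\eqref{eq:universal} and \eqref{eq:etastar-phi}. For the lower bound, take
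\[
 L_1=\tfrac1{\sqrt2}|1\rangle\langle0|-|0\rangle\langle2|,\qquad
 L_2=\tfrac1{\sqrt2}|2\rangle\langle0|+|0\rangle\langle1|,\qquad
 L_3=\sum_{i=3}^{d-1}|i\rangle\langle i| .
\]
These operators satisfy $\sum_k|L_k|^2=I$ and $[L_2,L_1]|0\rangle=\sqrt2\,|0\rangle$, so $\|\Gamma\|\ge4$. Apply Theorem~\ref{thm:commutator} with $p=\eps/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The degrading SDP of the NLS channel reduces to a two-level problem at every spin and noise level. Outside two high-noise intervals at $j=1/2$ and $j=1$, we showed that the parameter-shift ansatz of Refs.~\cite{LLS,LLH} contains an optimal degrading map. For $\eps\le1$, the same two-level problem at $\gamma=2$ bounds the error of every channel within distance $\eps$ of the identity, and Pauli channels approach that bound. Together with the value $\eps$ on $[1,2]$, this gives the complete worst-case function and the constant $C^*\approx2.17$.

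Some questions remain open. In a fixed dimension $d\ge3$ we have found only the leading term of the worst-case error, and we have not determined the leading constant for qubits. The exact formula also uses Hermitian Kraus operators with a single eigenvalue. It would be interesting to know whether noise with several adjoint eigenvalues reduces in a similar way to a problem whose size is independent of the dimension.

\appendix

\section{Scalar estimates for the two-level problem}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}. Note that $\beta-\alpha^2=\gamma^2p(1-p)$, so $\alpha^2\le\beta\le1$.

\subsection{Reduction to one variable}

Write $\omega_{11}=s$ and $\omega_{01}=c$, with $|c|^2\le s(1-s)$. Then
\[
 2\lambda_{\max}(\Delta(\omega))=(1-\beta)s+\sqrt{\bigl((1+\beta)s-2p\bigr)^2+4\bigl|\sqrt{p(1-p)}-\alpha c\bigr|^2}.
\]
Put $f(s)=\sqrt{p(1-p)}-|\alpha|\sqrt{s(1-s)}$. Minimizing over $c$ gives the expression \eqref{eq:e} with $f(s)$ replaced by $\max\{f(s),0\}$. Call this expression $\tilde e(s)$. It suffices to show that $f(s)\ge0$ at a minimizer of $\tilde e$.

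Suppose that $f(s)<0$ there. Then $0<s<1$ and $\beta>0$. Near this point, $\tilde e(s)=2\max\{s-p,\,p-\beta s\}$, whose only local minimum is at $s=2p/(1+\beta)$. At that value, $1-s\le1-p$ and $\alpha^2s\le\beta s\le p$. These inequalities give $f(s)\ge0$, a contradiction. Hence $\varphi_\gamma(p)=\min_se_\gamma(p,s)$. The matrix $yy^\T$ of the lemma satisfies $2\lambda_{\max}(\Delta(yy^\T))=e_\gamma(p,s)$, so it attains the minimum.

\subsection{The lower bound}

Let $\Omega=\Lambda(\psi_p\psi_p^\T)$. For every density matrix $\omega$,
\[
 \lambda_{\max}(\Delta(\omega))\ge\psi_p^\T\Delta(\omega)\psi_p=1-\tr(\omega\Omega)\ge1-\tr\Omega+\lambda_{\min}(\Omega).
\]
Here $\tr\Omega=1-\gamma(2-\gamma)p^2$. The eigenvalues of $\Omega$ lie in $[0,1]$, so $\lambda_{\min}(\Omega)\ge\det\Omega=\gamma^2p^2(1-p)^2$. Therefore
\[
 \tfrac12\varphi_\gamma(p)\ge\gamma(2-\gamma)p^2+\gamma^2p^2(1-p)^2\ge2\gamma p^2-2\gamma^2p^3 .
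\]

\subsection{The upper bound}

Put $x=\gamma p$. We must show that $\frac12\varphi_\gamma(p)\le2px(1+x)$. The choice $\omega=\psi_p\psi_p^\T$ gives $\frac12\varphi_\gamma(p)\le p$, which settles the case $x\ge1/2$. By continuity we may now assume $x<1/2$ and $0<p<1$.

For $0\le\theta\le p$, let $v=(\sqrt{1-p},\sqrt p/(1-\gamma\theta))^\T$, so that $\psi_p=(1-\theta)v+\theta Dv$. Put
\[
 w=\|v\|^2-1,\qquad w'=\frac{(1-\theta)^2}{1-p}+\frac{\theta^2}p-1=\frac{(p-\theta)^2}{p(1-p)} .
\]
The Cauchy--Schwarz inequality gives $\psi_p\psi_p^\T\preceq(1+w')\Lambda(vv^\T)$. Taking $\omega=vv^\T/\|v\|^2$, we find
\[
 \tfrac12\varphi_\gamma(p)\le1-\frac1{(1+w)(1+w')}\le\frac{w+w'}{1+w}.
\]

If $p\le3/4$, choose $\theta=p/(1+x)$. Then $w=px(2+x)$, and
\[
 w'\le\frac{px^2}{1-p}\le px^2(1+4p)\le px^2+w^2 .
\]
The bound is therefore at most $w+px^2=2px(1+x)$.

If $p\ge3/4$, choose $\theta=p$. Then $w'=0$, and
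\[
 \frac w{1+w}=\frac{px(2-x)}{1-(1-p)x(2-x)}\le\frac{px(2-x)}{1-x/2}=2px .
\]
This completes the proof of Lemma~\ref{lem:scalar}.

\section{Enclosure of the universal constant}\label{app:constant}

\subsection{The lower bound}

Let $0<m=1-\eps<1$ and $\theta>0$. On the ellipse, we may add $\theta(z^2+x^2/m^2-1)$ to the squared distance between $(z,x)$ and $(m,\sqrt{1-m^2})$ without changing it. Minimizing the sum over the whole plane gives
\[
 \eta_*(\eps)^2\ge\theta\left(\frac{m^2}{1+\theta}+\frac{1-m^2}{m^2+\theta}-1\right).
\]
With $\eps=0.15$ and $\theta=0.046$, this yields
\[
 \frac{\eta_*(\eps)^2}{\eps^4}\ge\frac{0.046}{0.15^4}\left(\frac{0.7225}{1.046}+\frac{0.2775}{0.7685}-1\right)>4.7085>2.1699^2 .
\]

\subsection{The upper bound}

For $\eps\ge1/2$ we have $\eta_*(\eps)\le\eps\le2\eps^2$. For $0<\eps\le1/2$, put
\[
 p=\frac\eps2,\qquad k=1+\eps-\eps^2,\qquad N=1+p(k^2-1),\qquad s=\frac{pk^2}N .
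\]
Then $s-p=p(1-p)(k^2-1)/N$ and $\sqrt{s(1-s)}=k\sqrt{p(1-p)}/N$. Also,
\[
 k^2-1=\eps(2-\eps)(1-\eps^2),\qquad 2\bigl(N-(1-\eps)k\bigr)=\eps^2(2-\eps)(3-\eps^2).
\]
Substitution in Eq.~\eqref{eq:e} at $\gamma=2$ gives $\eta_*(\eps)^2\le e_2(p,s)^2=\eps^4f_1/f_2^2$, where
\[
 f_1=(2-\eps)^3(2+8\eps-4\eps^2-4\eps^3+2\eps^4),\qquad
 f_2=2N=2+2\eps^2-\eps^3-2\eps^4+\eps^5 .
\]
Expanding,
\begin{align*}
 33f_2^2-7f_1={}&20-280\eps+1076\eps^2-566\eps^3-356\eps^4\\
 &+\eps^5(308-343\eps)+\eps^7(278+66\eps-132\eps^2+33\eps^3).
\end{align*}
The second line is nonnegative on $[0,1/2]$. Ten times the first line equals
\[
 (3-20\eps)^2(22-17\eps-9\eps^2)+(2-7\eps+60\eps^3)+\eps^2+40\eps^4 .
\]
Each summand is nonnegative on $[0,1/2]$. For the second one, the arithmetic--geometric mean inequality gives $1+1+60\eps^3\ge3\cdot60^{1/3}\eps\ge7\eps$. Hence $f_1/f_2^2\le33/7$, and so $\eta_*(\eps)\le\sqrt{33/7}\,\eps^2$.

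\end{document}
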